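# Property Testing for Non-Regular Path Queries: Stack Growth and Amenability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler, Lutz, Manière, Przybyłko, and Schulze showed that non-answers to every two-way regular path query are constant query testable with one-sided error. We determine how much stack can be added to this result. Let $M$ be a non-empty, regular, prefix-closed set of stack contents. If $M$ has polynomial growth, then the result extends to every two-way path query defined by a pushdown automaton whose stack stays in $M$, with an arbitrary set of accepting configurations. This covers all one-counter languages and all bounded languages. For every other such $M$, the Dyck query of $M$ is not constant query testable, even with two-sided error and on set databases. We also show that constant query testability is undecidable for linear chain Datalog programs. Finally, we consider the query that asks for a two-way path between marked elements whose label is trivial in a fixed finitely generated group. On bag databases, it is constant query testable with one-sided error if and only if the group is amenable.

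## 1 Introduction

When a database is too large to be read, one may still hope to learn something about a query from a few random probes. Property testing makes this precise. A tester receives a candidate answer. It must accept if the candidate is not an answer, and reject with good probability if the candidate remains an answer after the removal of any $\varepsilon$-fraction of the facts. The basic question is which queries have a tester whose number of probes depends on $\varepsilon$ alone.

Chen and Yoshida [CY19] answered this question for conjunctive queries and one-sided error, where the dividing line is $\alpha$-acyclicity of the core. Adler et al. [ALM+26] took up recursion. They proved that every two-way regular path query (2RPQ) is testable, and they gave upper and lower bounds for monadic Datalog. In all their positive results, recursion carries a bounded amount of information along a path. Their tester for 2RPQs depends on this, since it works in the product of the database with a finite automaton.

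This article is about recursion that carries unbounded information. The textbook example is the same generation query, which asks for a path labeled $R^n(R^-)^n$. More generally, context-free path queries correspond to chain Datalog programs [Yan90] and are a standard tool in program analysis [Rep98]. Two guesses are natural. Regularity might be the limit, because the product construction becomes infinite beyond it. Or all path queries might be testable, because each is a union of acyclic conjunctive queries. We show that both guesses are wrong.

Our main result, Theorem 2.3, is a dichotomy for regular prefix-closed sets $M$ of stack contents. If $M$ has polynomial growth, then every path query defined by a pushdown automaton with stack contents in $M$ is testable with one-sided error. The automaton may be nondeterministic, may make silent moves, and may have an undecidable acceptance condition. Thus same generation, Dyck reachability with one kind of bracket, $R^nS^nT^n$, and reachability by a path of prime length are all testable. If $M$ does not have polynomial growth, then already the query that matches brackets within $M$ is not testable. This lower bound holds for two-sided error and set databases, whereas those of [CY19, ALM+26] concern one-sided error and use multiplicities.

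The dichotomy classifies sets of stack contents rather than individual queries. No effective classification of individual queries exists: testability is undecidable for linear chain Datalog programs (Theorem 5.5). There is, however, a natural family of queries that we can classify one by one. The two-way query given by the word problem of a finitely generated group is testable with one-sided error on bag databases exactly when the group is amenable (Theorem 6.1).

For the upper bounds, we pass from a sequence of hard inputs to a limit graph with a measure on its edges. Non-answers are certified by inductive invariants, and we show that after discarding edges of small measure, an invariant can be replaced by one with finitely many values. For a counter, the reason is that a set of counter values is locally either periodic, and then has a finite description, or aperiodic, and then contains landmarks at which it can be cut off consistently. The argument uses compactness and gives no explicit dependence on $\varepsilon$. For the lower bounds, we build expanders that look consistent up to any given radius but are robustly inconsistent at larger distances.

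**Related Work.** The tester for 2RPQs rests on the reachability tester of Yoshida and Kobayashi [YK12]. We know of no earlier constant query tester for a non-regular path query. Testing whether a *word* belongs to a language is a different problem. There, regular languages are testable [AKNS00], but some one-counter languages are not [LNS08]; see also [JPR26]. Limit arguments for testability appear in [LS10, BSS10], and hyperfiniteness is central in the bounded-degree model [BSS10, NS13]. Becker, Lubotzky, and Mosheiff [BLM21] use amenability, through the same theorem of Ornstein and Weiss that we use in Section 6, to test relations between permutations. Our inputs have unbounded degree and need not be hyperfinite.

## 2 Preliminaries

**Databases and Path Queries.** A schema $\mathbf S$ is a finite set of binary relation symbols. A *database* $D$ is a finite multiset of facts $R(a,b)$, and $|D|$ counts facts with multiplicity. It is a *set database* if no fact is repeated. Let $\Sigma=\mathbf S\cup\{R^-\mid R\in\mathbf S\}$. A path may traverse $R(a,b)$ forwards, reading $R$, or backwards, reading $R^-$, and it may repeat constants and facts. We write $\lambda$ for the empty word and $u^{\mathrm{rev}}$ for the reversal of $u$.

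A *path query* is a language $L\subseteq\Sigma^*$. An *input* is a triple $(D,s,t)$ with $s,t$ constants of $D$. A *witness* is a path from $s$ to $t$ with label in $L$, and an input without a witness is a *non-answer*. An input is *$\varepsilon$-far* if a witness remains after any removal of at most $\varepsilon|D|$ facts.

**Property Testing.** We use the model of [CY19, ALM+26]. A tester knows $s$ and $t$. It accesses $D$ by naming a relation symbol and a pair whose entries are constants of $D$ or the wildcard $*$. A *completion query* returns a uniformly random matching fact, counted with multiplicity, or reports that there is none. A *size query* returns the number of matching facts.

We call $L$ *testable* if for every $\varepsilon\in(0,1)$ there is a tester that makes a bounded number of queries, always accepts non-answers, and rejects $\varepsilon$-far inputs with probability at least $2/3$. We call $L$ *weakly testable* if this holds when inputs are restricted to set databases and non-answers need only be accepted with probability at least $2/3$.

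**Theorem 2.1** ([ALM+26, Section 3]). *Every regular path query is testable.*

**Systems and Automata.** A *system* consists of a countable set $C$ of configurations, an initial configuration $c_0$, a finite set of labels, and a relation $\to_a$ on $C$ for each label $a$. If the labels of a system $\mathcal A$ are $\Sigma\cup\{\lambda\}$ and $F\subseteq C$, then $L(\mathcal A,F)$ is the set of words spelled by runs from $c_0$ to $F$.

An *automaton over* a system $\mathcal S$ has a finite set $Q$ of states, an initial state, and transitions $(\sigma,a,o,\sigma')$ with $a\in\Sigma\cup\{\lambda\}$ and $o$ a label of $\mathcal S$. It is itself a system with configurations $Q\times C$: the transition gives $(\sigma,c)\to_a(\sigma',c')$ whenever $c\to_o c'$.

**Pushdown Path Queries.** A *stack language* is a non-empty, regular, prefix-closed set $M\subseteq\Gamma^*$. It has *polynomial growth* if it contains $n^{O(1)}$ words of length at most $n$. We view $M$ as a system with initial configuration $\lambda$. Its labels push a symbol, pop a symbol, test for emptiness, or do nothing. A push that would leave $M$ is blocked. An *$M$-query* is a language $L(\mathcal A,F)$, where $\mathcal A$ is an automaton over $M$ and $F\subseteq Q\times M$ is arbitrary. The reachable stack contents of any pushdown automaton form a stack language [Büc64].

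The query $\mathrm{Dyck}_M$ uses relation symbols $\gamma$ and $\bar\gamma$ for $\gamma\in\Gamma$. Its automaton has one state, pushes $\gamma$ on reading $\gamma$, pops $\gamma$ on reading $\bar\gamma$, and accepts with the empty stack.

**Example 2.2.** Every one-counter language is a $\gamma^*$-query. Every *bounded* language, that is, every $L\subseteq w_1^*\cdots w_r^*$, is a $\gamma_1^*\cdots\gamma_r^*$-query. The automaton pushes $\gamma_i$ for each factor $w_i$, and $F$ contains the stack $\gamma_1^{n_1}\cdots\gamma_r^{n_r}$, in a state between two factors, when $w_1^{n_1}\cdots w_r^{n_r}\in L$. Both stack languages have polynomial growth.

We can now state the main result.

**Theorem 2.3.** *For every stack language $M$, the following are equivalent:*

1. *$M$ has polynomial growth;*
2. *every $M$-query is testable;*
3. *$\mathrm{Dyck}_M$ is weakly testable.*

The implication from (2) to (3) is trivial. Section 4 shows that (1) implies (2), and Section 5 that (3) implies (1).

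## 3 Short Witnesses and Invariants

A path query has *short witnesses* if for every $\varepsilon$ there is a $k$ such that every $\varepsilon$-far input has a witness of length at most $k$.

**Proposition 3.1.** *A path query $L$ is testable if and only if it has short witnesses.*

*Proof.* For "if", let $k$ be the bound for $\varepsilon/2$. An $\varepsilon$-far input is still $\varepsilon/2$-far after the removal of $\varepsilon|D|/2$ facts, and thus still has a witness of length at most $k$. So it is $\varepsilon/2$-far for the finite language $L\cap\Sigma^{\le k}$, and we run the tester of Theorem 2.1 for that language.

For "only if", take an $\varepsilon$-tester with $q$ queries and an $\varepsilon$-far input. Fix a rejecting run of positive probability. Let $X$ consist of $s$, $t$, and the constants in its queries and answers, so $|X|\le2q+2$. Obtain $D'$ from $D$ by replacing, in each copy of each fact, each occurrence of a constant outside $X$ with a fresh constant. The size queries of the run have the same answers on $D'$, and the returned facts are still present. So the run has positive probability on $D'$, and $D'$ must have a witness.

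Now $D'$ retracts onto a set database that consists of facts over $X$, at most one pendant fact per element of $X\times\Sigma$, and at most one isolated fact per relation symbol. Up to isomorphism, there are finitely many inputs of this form. Hence $D'$ has a witness whose length is bounded in terms of $q$ and $L$. It maps to a witness in $D$. ∎

To establish short witnesses, we study limits of inputs. A *measured graph* is a measurable space $V$ of vertices with a finite measure $\mu$ on the set of labeled edges $(v,a,w)$. We write $\nu$ for the sum of the two endpoint marginals of $\mu$, so the edges that touch $X\subseteq V$ have measure at most $\nu(X)$. A measured graph with labels $\Sigma\cup\{\lambda\}$ is *symmetric* if $\mu$ is preserved by $(v,a,w)\mapsto(w,a^-,v)$, where $(R^-)^-=R$ and $\lambda^-=\lambda$. All maps on $V$ are required to be measurable.

**Definition 3.2 (Invariants and approximations).** Take a system and a measured graph with the same labels. A map $A:V\to2^C$ *respects* the edge $(v,a,w)$ if $c\in A(v)$ and $c\to_a c'$ imply $c'\in A(w)$. It is an *invariant* if it respects almost every edge. A *$\delta$-approximation* of $A$ is a map $I:V\to2^C$ such that

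1. $I$ takes finitely many values;
2. $A(v)\cap\{c_0\}\subseteq I(v)\subseteq A(v)$ for all $v$;
3. the edges that $I$ does not respect have measure at most $\delta$.

The system is *approximable* if every invariant on every measured graph has a $\delta$-approximation for every $\delta>0$.

The values of $I$ may be infinite sets. It suffices to find $I$ with countably many values. We can then keep finitely many values that cover all vertices outside a set of arbitrarily small $\nu$-measure, and use $A(v)\cap\{c_0\}$ on that set.

**Proposition 3.3.** *Let $\mathcal A$ be a system with labels $\Sigma\cup\{\lambda\}$. If $\mathcal A$ is approximable, or merely approximable on symmetric measured graphs, then $L(\mathcal A,F)$ is testable for every $F$.*

*Proof.* Suppose that $L=L(\mathcal A,F)$ is not testable. By Proposition 3.1, there are an $\varepsilon$ and, for each $k$, an $\varepsilon$-far input $(D_k,s_k,t_k)$ without a witness of length at most $k$.

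Let $V=2^{\Sigma^*}\times\{0,1\}$ with the product topology. This space is compact and metrizable and has a basis of clopen sets. Map a constant $x$ of $D_k$ to the vertex $(W,b)$, where $W$ is the set of labels of paths from $s_k$ to $x$, and $b=1$ exactly if $x=t_k$. Each copy of a fact $R(x,y)$ gives four edges
$$(x,R,y),\quad(y,R^-,x),\quad(x,\lambda,x),\quad(y,\lambda,y).$$
Let $\mu_k$ be the image of the uniform distribution on these $4|D_k|$ edges. Along a subsequence, the $\mu_k$ converge weakly to a symmetric measure $\mu$. In particular, they converge on every clopen set.

For every word $u$, the following sets are clopen and $\mu_k$-null for $k\ge|u|$, and hence $\mu$-null:

- the edges $((W,b),a,(W',b'))$ with $u\in W$ and $ua\notin W'$;
- if $u\in L$, the edges that have an endpoint $(W,1)$ with $u\in W$.

Let $A(W,b)$ be the set of configurations that $\mathcal A$ can reach on words from $W$. By the first point, $A$ is an invariant. By the second, $A(W,1)$ avoids $F$ outside a $\nu$-null set.

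Put $\delta=\varepsilon/12$ and take a $\delta$-approximation $I$ of $A$. Borel sets can be approximated in measure by clopen sets. So there is a locally constant $I'$ with finitely many values that agrees with $I$ outside a set of $\nu$-measure at most $\delta$. Call an edge *bad* if $I'$ does not respect it, or if it has an endpoint $v=(W,b)$ with

- $\lambda\in W$ and $c_0\notin I'(v)$, or
- $b=1$ and $I'(v)\cap F\ne\emptyset$.

The bad edges form a clopen set of $\mu$-measure at most $2\delta$, and thus of $\mu_k$-measure at most $3\delta$ for some $k$. Remove from $D_k$ every fact that gives a bad edge. These are at most $\varepsilon|D_k|$ facts, so a witness remains, and it is not the empty path. Follow an accepting run along it. The run starts in a configuration from $I'(s_k)$, stays inside $I'$, and ends in $I'(t_k)\cap F$. But this set is empty. ∎

## 4 Pushdown Path Queries: Upper Bounds

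The goal of this section is the following.

**Theorem 4.1.** *If the stack language $M$ has polynomial growth, then every $M$-query is testable.*

We first treat one counter, then counters that are used in a nested way, and finally stacks.

### 4.1 One Counter

The *counter* is the system with configurations $\mathbb N$, initial configuration $0$, and labels $g\in\{-1,0,1\}$, where $n\to_g n+g$ if $n+g\ge0$. Its invariants are *counter invariants*.

**Lemma 4.2.** *Let $A$ be a counter invariant, $\delta>0$, and $m\in\mathbb N$. Then $A$ has a $\delta$-approximation $I$ such that every $I(v)$ is ultimately periodic and contains $A(v)\cap[0,m]$.*

The proof is in Appendix A. The density of $A(v)$ cannot decrease along an edge. If it stays the same, then $A(w)$ is a translate of $A(v)$ in most distant windows. In such a window, aperiodicity lets $v$ and $w$ pick matching cut-off points. Beyond its cut-off point, a vertex keeps only unbroken arithmetic progressions.

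For nested counters we have to handle infinitely many counter invariants at once. For $B\subseteq\mathbb N$ and $p\ge1$, put
$$\operatorname{per}_p(B)=\{n\in\mathbb Z\mid n+jp\in B\text{ for all large }j\}.$$
This is a union of residue classes modulo $p$. If $A$ respects $(v,g,w)$, then $\operatorname{per}_p(A(v))+g\subseteq\operatorname{per}_p(A(w))$. The next lemma says that the counter can rise by only a bounded amount before it meets a vertex at which all the invariants can be pumped. It is also proved in Appendix A.

**Lemma 4.3.** *Let $(A_i)$ be a countable family of counter invariants on a measured graph of total measure $\mu_0$. Let $\delta>0$, let $K\ge3\mu_0/\delta$ be a positive integer, and put $p=K!$ and*
$$U=\{v\mid A_i(v)\subseteq\operatorname{per}_p(A_i(v))\text{ for all }i\}.$$
*Then there is a bounded map $h:V\to\mathbb N$ such that, outside a set of measure at most $\delta$, every edge $(v,g,w)$ with $v\notin U$ satisfies $h(w)\ge h(v)+g$.*

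### 4.2 Nested Counters

The system $\mathcal N_r$ has configurations $\mathbb N^r$ and starts at the zero vector. Its labels are $(0,0)$ and the pairs $(i,g)$ with $1\le i\le r$ and $g\in\{-1,0,1\}$. The label $(i,g)$ requires all coordinates after the $i$-th to be zero. For $i\geq1$, it adds $g$ to the $i$-th coordinate, provided that the result is non-negative. In particular, $(r,0)$ does nothing. This kind of storage is familiar from the iterated counter languages [Ber79].

**Theorem 4.4.** *$\mathcal N_r$ is approximable for every $r$.*

*Proof.* We use induction on $r$. The case $r=0$ is trivial. Let $r\ge1$, let $A$ be an invariant on $(V,\mu)$, and let $\delta>0$. We construct a $4\delta$-approximation. Call an edge *inner* if its label is of the form $(r,g)$, and *outer* otherwise. We write inner edges as $(v,g,w)$.

*Step 1: pumping up and down.* For $x\in\mathbb N^{r-1}$, let $A_x(v)=\{n\mid(x,n)\in A(v)\}$. These are counter invariants on the inner edges. Their complements in $\mathbb N$ are counter invariants on the reversed inner edges $(w,-g,v)$. Apply Lemma 4.3 to both families with the same $p$, obtaining $U,h$ and $U',h'$. For all $x$,
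$$A_x(v)\subseteq\operatorname{per}_p(A_x(v))\ \text{ if }v\in U,\qquad \operatorname{per}_p(A_x(v))\cap\mathbb N\subseteq A_x(v)\ \text{ if }v\in U'.\tag{1}$$
The second inclusion holds because $\operatorname{per}_p(B)$ and $\operatorname{per}_p(\mathbb N\setminus B)$ are disjoint. Let $H$ bound $h$ and $h'$.

*Step 2: eliminating the last counter.* We define a measured graph for $\mathcal N_{r-1}$ with vertices $V\times(\{0,\dots,H\}\sqcup\mathbb Z/p\mathbb Z)$. The second component stores the last counter either exactly or as a residue class $[n]$.

An outer edge $(v,a,w)$ gives the edge $((v,0),a,(w,0))$. An inner edge $(v,g,w)$ gives the following edges, all labeled $(r-1,0)$:

- from $(v,n)$ to $(w,n+g)$, if $0\le n,n+g\le H$;
- from $(v,[n])$ to $(w,[n+g])$, for every residue class $[n]$;
- from $(u,n)$ to $(u,[n])$, for $u\in\{v,w\}\cap U$ and $0\le n\le H$;
- from $(u,[n])$ to $(u,n)$, for $u\in\{v,w\}\cap U'$ and $0\le n\le H$.

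The new measure is the sum of the images of $\mu$ under these finitely many partial maps. Put
$$A'(v,n)=\{x\mid n\in A_x(v)\},\qquad A'(v,[n])=\{x\mid n\in\operatorname{per}_p(A_x(v))\}.$$
By (1) and the remark before Lemma 4.3, $A'$ is an invariant. By induction it has a $\delta$-approximation $I'$. Put $J(v)=I'(v,0)$.

Call an original edge *good* if $I'$ respects all edges that it gives and, in case it is inner, it is not an exception in either application of Lemma 4.3. The other edges have measure at most $3\delta$.

The *type* of a vertex $v$ records $I'(v,\cdot)$, $h(v)$, $h'(v)$, and membership in $U$ and $U'$. There are finitely many types. The *type graph* has an edge labeled $g$ from the type of $v$ to the type of $w$ for every good inner edge $(v,g,w)$.

**Claim.** Let $\theta_0,\dots,\theta_m$ be a path in the type graph, and let $n_j$ be the sum of its first $j$ labels. If all $n_j\ge0$ and $n_m=0$, then $J(\theta_0)\subseteq J(\theta_m)$.

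*Proof of claim.* Let $a$ be the first index with $\theta_a\in U$, or $m$ if there is none. Let $b$ be the last index with $\theta_b\in U'$, or $0$ if there is none. For $j\le a$ we have $n_j\le h(\theta_j)-h(\theta_0)\le H$. For $j\ge b$ we have $n_j\le h'(\theta_j)-h'(\theta_m)\le H$.

If $a\ge b$, then all $n_j\le H$, and the sets $I'(\theta_j,n_j)$ increase with $j$. If $a<b$, then $\theta_a\in U$ and $\theta_b\in U'$, and
$$I'(\theta_0,0)\subseteq I'(\theta_a,n_a)\subseteq I'(\theta_a,[n_a])\subseteq I'(\theta_b,[n_b])\subseteq I'(\theta_b,n_b)\subseteq I'(\theta_m,0).$$
This proves the claim.

*Step 3: restoring the last counter.* The finitely many values of $J$ generate a finite partition of $\mathbb N^{r-1}$. For each class $X$ we define two maps with finitely many values.

First, let $O_X(v)$ be the set of label sums of those paths in the type graph that start in a type $\theta$ with $X\subseteq J(\theta)$, have non-negative prefix sums, and end in the type of $v$. Then $O_X$ respects all good inner edges. By the claim, $0\in O_X(v)$ if and only if $X\subseteq J(v)$.

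Second, $A_X(v)=\bigcap_{x\in X}A_x(v)$ is a counter invariant on the inner edges. Use Lemma 4.2 to choose approximations $I_X$ of the $A_X$ whose errors sum to at most $\delta$. Put
$$I(v)=\bigcup_X\ X\times\bigl(O_X(v)\cap I_X(v)\bigr).$$
Then $I$ has finitely many values, $I(v)\subseteq A(v)$, and $I$ respects every good inner edge that all $I_X$ respect.

If $X\subseteq J(v)$, then $0\in A_X(v)$ and so $0\in I_X(v)$. Therefore $(x,0)\in I(v)$ if and only if $x\in J(v)$. It follows that $I$ respects all good outer edges, and that $I(v)$ contains the zero vector whenever $A(v)$ does. ∎

### 4.3 From Counters to Stacks

We use the standard structure of regular languages [SYZS92]. Take the minimal deterministic automaton for a stack language $M$ and delete its rejecting sink, if any. Since $M$ is prefix-closed, its words correspond to the paths from the initial state. There are two cases.

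**(E)** Some state has two outgoing transitions that stay in its strongly connected component. It then has loops $w_1,w_2$ with different first letters. With $u_1=w_1w_2$ and $u_2=w_2w_1$, we get $x\{u_1,u_2\}^*\subseteq M$ for some $x$, where $u_1\ne u_2$ and $|u_1|=|u_2|$. So $M$ has exponential growth.

**(P)** Each of the $r$ components is a simple cycle or a single state without a loop. A path visits $j\le r$ components. In the $i$-th of them it makes $c_i$ full turns, followed by a possibly empty partial turn. Deleting the full turns leaves one of finitely many *skeletons*. The path is determined by its skeleton and the vector $(c_1,\dots,c_j,0,\dots,0)\in\mathbb N^r$. So $M$ has polynomial growth.

*Proof of Theorem 4.1.* We are in case (P). We simulate an automaton over $M$ by an automaton over $\mathcal N_r$ that keeps the skeleton in its state.

- A push that completes a turn erases the partial turn and performs $(j,1)$. Any other push extends the skeleton.
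- A pop shortens the last partial turn if that is non-empty. Otherwise there are two options. It may perform $(j,-1)$ and write all but the last transition of the cycle into the skeleton. Or, if $j>1$, it may perform $(j-1,0)$ and delete the transition that entered the $j$-th component. In each case the popped symbol can be checked in the state.
- An emptiness test checks that the skeleton is empty and performs $(0,0)$.

The reachable parts of the two automata are isomorphic. So every $M$-query is $L(\mathcal A,F)$ for an automaton $\mathcal A$ over $\mathcal N_r$ and some $F$.

Such an $\mathcal A$ is approximable. Let $A$ be an invariant of $\mathcal A$ on $(V,\mu)$. Form a measured graph on $V\times Q$ in which each edge $(v,a,w)$ and each transition $(\sigma,a,o,\sigma')$ give an edge $((v,\sigma),o,(w,\sigma'))$. On this graph, $(v,\sigma)\mapsto\{c\mid(\sigma,c)\in A(v)\}$ is an invariant of $\mathcal N_r$. By Theorem 4.4 it has a $\delta$-approximation $I$, and $v\mapsto\{(\sigma,c)\mid c\in I(v,\sigma)\}$ is a $\delta$-approximation of $A$. It remains to apply Proposition 3.3. ∎

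## 5 Pushdown Path Queries: Lower Bounds

A path query $L\subseteq\mathbf S^*$, without inverse symbols, *embeds palindromes* if there are words $x,y,z\in\mathbf S^*$ and morphisms $\varphi,\psi:\{1,2\}^*\to\mathbf S^*$ such that
$$x\,\varphi(u^{\mathrm{rev}})\,y\,\psi(u')\,z\in L\iff u=u'.\tag{2}$$

**Theorem 5.1.** *A path query that embeds palindromes is not weakly testable.*

This completes the proof of Theorem 2.3. If $M$ does not have polynomial growth, take $x,u_1,u_2$ from case (E). Then $\mathrm{Dyck}_M$ satisfies (2) with $\varphi(i)=u_i$, $y=\lambda$, $\psi(i)=\bar u_i^{\mathrm{rev}}$, and $z=\bar x^{\mathrm{rev}}$. Theorem 5.1 also shows that nesting is needed in Theorem 4.4, since automata with two counters and unrestricted zero tests accept all recursively enumerable languages.

We first build the hard instances as graphs. A *$(\Delta,d)$-graph* is a finite directed multigraph with edge labels $1,\dots,\Delta$ in which every vertex has exactly $d$ incoming and $d$ outgoing edges of each label. Every vertex also carries a bit, and exactly half of the bits are $1$. A *fork* is a pair of directed paths with the same start and the same label, one ending in bit $1$ and the other in bit $0$.

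Let $P_i$ be the doubly stochastic matrix of a random step along an $i$-edge. Put $\eta=10^{-2}$ and $\alpha=10^{-5}$. The graph is *expanding* if $\frac1\Delta\sum_iP_i\otimes P_i$ has operator norm at most $\eta$ on the functions of mean zero. The next three lemmas are proved in Appendix B.

**Lemma 5.2.** *An expanding $(\Delta,d)$-graph with $n$ vertices still has a fork after the deletion of any $\alpha n$ vertices and $\alpha\Delta dn$ edges.*

We obtain expanding graphs without short forks from groups. Let $G$ be a finitely generated non-amenable group. By Kesten's theorem [Kes59], the average of the left translations by the generators and their inverses has norm less than $1$ on $\ell^2(G)$. Hence there is an $\ell$ such that the values $g_1,\dots,g_\Delta$ of all words of length $\ell$, listed with repetitions, give an average of norm at most $\eta$. We fix this list.

Let $\Omega_k$ be the set of products of at most $k$ elements $g_i^{\pm1}$. A $(\Delta,d)$-graph is *$k$-consistent* if there is a map $v\mapsto\omega_v$ from its vertices to $\{0,1\}^{\Omega_k}$ such that

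- every value is taken equally often;
- the bit of $v$ is $\omega_v(1)$;
- every $i$-edge from $v$ to $w$ satisfies $\omega_w(h)=\omega_v(g_ih)$ whenever $h,g_ih\in\Omega_k$.

The *value* of a walk is the product of $g_i$ for each forward step and $g_i^{-1}$ for each backward step along an $i$-edge. Applying the third condition from the last step to the first gives:
$$\text{a walk from $v$ of length at most $k$ and value $g$ ends in a vertex with bit $\omega_v(g)$.}\tag{3}$$

**Lemma 5.3.** *For every $k$ there are a $d$ and an expanding $k$-consistent $(\Delta,d)$-graph.*

For the free group of rank two, such graphs can be made to look locally like graphs without any fork.

**Lemma 5.4.** *There is a $\Delta$ with the following property. For every $k$ there is a $d$ such that, for infinitely many $n$, there are $(\Delta,d)$-graphs $B^+$ and $B^-$ with $n$ vertices where*

1. *$B^+$ is expanding and $B^-$ has no fork;*
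2. *the isomorphism types of the radius-$k$ balls around a uniformly random vertex of $B^+$ and of $B^-$, including labels and bits, have distributions at total variation distance $o(1)$ as $n\to\infty$.*

*Proof of Theorem 5.1.* Take $\Delta$ from Lemma 5.4. By (2), $\varphi$ and $\psi$ erase no letter. Encode $1,\dots,\Delta$ by binary blocks of equal length, and pad $u$ and $u'$ at both ends with $11$. In this way we may assume that (2) holds over the alphabet $\{1,\dots,\Delta\}$ and that $x,y,z$ and all $\varphi(i),\psi(i)$ have length at least two. Let $c$ be the largest of these lengths.

From a $(\Delta,d)$-graph $B$ with $n$ vertices we build an input $D(B)$. It has constants $s$, $t$, and two constants $v',v''$ for each vertex $v$. It consists of the following directed paths, each with fresh inner constants:

- for each $i$-edge from $v$ to $w$, a $\varphi(i)$-path from $w'$ to $v'$ and a $\psi(i)$-path from $v''$ to $w''$;
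- for each vertex $v$, $\Delta d$ many $y$-paths from $v'$ to $v''$;
- for each vertex $v$ with bit $1$, $\Delta d$ many $x$-paths from $s$ to $v'$;
- for each vertex $v$ with bit $0$, $\Delta d$ many $z$-paths from $v''$ to $t$.

This is a set database with at most $4c\Delta dn$ facts. By (2), its witnesses correspond to the forks of $B$. So $D(B^-)$ is a non-answer.

Suppose that at most $\alpha\Delta dn$ facts are removed from $D(B^+)$. Delete an edge of $B^+$ if one of its two paths is damaged. Delete a vertex if all paths in one of its two bundles of $\Delta d$ paths are damaged. By Lemma 5.2 a fork survives, and it gives a witness. So $D(B^+)$ is $\varepsilon$-far for $\varepsilon=\alpha/(4c)$, which does not depend on $k$.

Now assume that some $\varepsilon$-tester makes $q$ queries, and put $k=2q+2$. The two databases have equally many constants. Name the constants other than $s,t$ by a uniformly random bijection with a fixed set. Attach each of these constants, and each fact, to the vertex that gave rise to it, or to the source of the edge that did. What is attached to a vertex depends only on its bit. The tester can learn about the input in three ways.

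- It asks a query that mentions only $s$, $t$, and $*$. A size query of this kind has the same answer in both databases. A successful completion query chooses a position in one of the kinds of paths, with the same probabilities in both databases. It then returns a fact in that position attached to a uniformly random vertex, whose bit may be prescribed by the kind of path.
- It uses a name that it has not seen before. This denotes a uniformly random unseen constant. Up to an error of $o(1)$, the constant is obtained in the same manner.
- It asks a query that mentions a known constant other than $s,t$. The answer concerns only facts attached at distance at most one from the vertex of that constant, and constants attached at distance at most two.

Thus the run can be simulated from the radius-$k$ balls around at most $2q$ independently sampled vertices, some with a prescribed bit, as long as these balls are disjoint. They are disjoint with probability $1-o(1)$, since $\Delta$, $d$, and $k$ are fixed. By Lemma 5.4, the acceptance probabilities on $D(B^+)$ and $D(B^-)$ differ by $o(1)$. But they must differ by at least $1/3$. ∎

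A context-free grammar without empty productions can be read as a *chain* Datalog program, with one binary intensional relation per nonterminal [Yan90]. Linear grammars give linear programs. The next proof follows the pattern of Greibach's undecidability theorem [Gre68].

**Theorem 5.5.** *It is undecidable whether a given linear chain Datalog program is testable. The same holds for weak testability.*

*Proof.* It is undecidable whether the language $L_0\subseteq\Gamma^*$ of a given linear grammar equals $\Gamma^*$ [BB74]. With fresh symbols $1,2,\#,\diamond$, put
$$L=\{u^{\mathrm{rev}}\#u\mid u\in\{1,2\}^*\}\diamond\Gamma^*\ \cup\ \{1,2,\#\}^*\diamond L_0.$$
A linear grammar for $L$ without empty productions can be computed. If $L_0=\Gamma^*$, then $L$ is regular and hence testable. If $w\in\Gamma^*\setminus L_0$, then $L$ embeds palindromes with $x=\lambda$, $y=\#$, and $z=\diamond w$, so it is not weakly testable. ∎

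## 6 Path Queries over Groups

Let $G$ be a group with a finite generating set $\mathbf S_0$. We use the schema $\mathbf S_0\cup\{\mathsf{In},\mathsf{Out}\}$ and let $R^-$ denote the inverse of the generator $R$. Put
$$L_G=\{\mathsf{In}\,w\,\mathsf{Out}\mid w\text{ is a word over the generators and their inverses, and }w=1\text{ in }G\}.$$
For $G=\mathbb Z^r$, for example, the path must use each of $r$ relations equally often forwards and backwards.

**Theorem 6.1.** *$L_G$ is testable if and only if $G$ is amenable.*

We use the following theorem of Ornstein and Weiss [OW80]; see also [CFW81]. Let a countable amenable group act by Borel automorphisms on a standard Borel space, preserving the null sets of a finite measure. Then, on an invariant Borel set of full measure, the orbit relation is the union of an increasing sequence of Borel equivalence relations $E_1\subseteq E_2\subseteq\cdots$ with finite classes.

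*Proof of Theorem 6.1.* Let $G$ be amenable. The query is defined by the system with configurations $G\sqcup\{c_0,c_1\}$, accepting configuration $c_1$, and transitions $c_0\to_{\mathsf{In}}1$, $g\to_a ga$, and $1\to_{\mathsf{Out}}c_1$. Let $A$ be an invariant on a symmetric measured graph, and put $B(v)=A(v)\cap G$. By symmetry, $B(w)=B(v)a$ for almost every edge $(v,a,w)$ labeled by a generator or its inverse.

The group acts on $2^G$ by right translation. Take the image of $\nu$ under $B$ and sum all its translates with positive summable weights. The action preserves the null sets of this sum, so we obtain relations $E_n$ as above.

For $X\subseteq G$ in their domain, consider the finite graph on the $E_n$-class of $X$ that has an $a$-edge from $Y$ to $Ya$ whenever both are in the class. Mark the vertices $Y$ with $1\in Y$. Let $J_n(X)\subseteq G$ be the set of values of paths in this graph from a marked vertex to $X$. Outside the domain, put $J_n(X)=X\cap\{1\}$. The map $J_n$ is Borel and has the following properties.

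- $X\cap\{1\}\subseteq J_n(X)\subseteq X$, because $1\in Y$ implies $g\in Yg$.
- $J_n(Xa)=J_n(X)a$ whenever $X$ and $Xa$ are $E_n$-equivalent.
- $J_n$ has countably many values, because $J_n(X)$ depends only on the isomorphism type of a finite, rooted, labeled and marked graph.

Put $I(v)=J_n(B(v))\cup(A(v)\setminus G)$. Up to a null set, $I$ respects all edges except the generator edges on which $B(v)$ and $B(w)$ are not $E_n$-equivalent. The measure of these tends to $0$ as $n\to\infty$. By the remark after Definition 3.2 and Proposition 3.3, $L_G$ is testable.

Now let $G$ be non-amenable. For a given $k$, take the graph from Lemma 5.3, and let $n$ be its number of vertices. Replace each $i$-edge by a two-way path with fresh inner constants that spells the word of length $\ell$ for $g_i$. Add $\mathsf{In}(s,v)$ for every vertex with bit $1$ and $\mathsf{Out}(v,t)$ for every vertex with bit $0$, each with multiplicity $\Delta d$. The database has $(\ell+1)\Delta dn$ facts.

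A witness of length at most $k$ would, after cancelling backtracking steps, give a walk of length at most $k$ and value $1$ from bit $1$ to bit $0$. This contradicts (3). On the other hand, a fork gives a witness: follow its first path backwards and its second path forwards. Removing $\alpha\Delta dn$ facts damages at most that many edges and detaches at most $\alpha n$ vertices from $s$ or $t$. By Lemma 5.2, the input is $\alpha/(\ell+1)$-far. Since $k$ was arbitrary, Proposition 3.1 shows that $L_G$ is not testable. ∎

## 7 Conclusion

Constant query testability of path queries does not require regularity and does not follow from acyclicity. For regular stack languages the dividing line is polynomial growth, and for two-way word problems with one-sided error it is amenability.

Several questions remain open. Our upper bounds give no explicit query complexity, and it would be interesting to determine it even for same generation. We do not know whether embedding palindromes is the only obstruction for context-free queries without inverse symbols. Nor do we know whether path queries defined by Parikh automata or by Petri nets are testable. Their counters are not nested, and the proof of Theorem 6.1 does not apply because their steps cannot in general be reversed.

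## A Proofs for Section 4

### Proof of Lemma 4.2

By scaling, we may assume that $\mu$ has total measure at most $1$. We ignore the null set of edges that $A$ does not respect. For an edge $e=(v,g,w)$, let $Y_e=A(w)\setminus(A(v)+g)$.

*Step 1: densities.* Let $u_N$ be the uniform distribution on $\{N,\dots,2N-1\}$. The functions $v\mapsto u_N(A(v))$ are bounded in $L^2(\nu)$, so a subsequence converges weakly to some $\rho:V\to[0,1]$. By Mazur's lemma, a weak limit is a norm limit of convex combinations. So there are finite convex combinations $\pi_j$ of the $u_N$ with $N\ge j$ such that $\pi_j(A(\cdot))\to\rho$ in $L^2(\nu)$.

Translating a set by $b$ changes its $\pi_j$-measure by at most $|b|/j$. Hence
$$\pi_j(Y_e)=\pi_j(A(w))-\pi_j(A(v)+g)\longrightarrow\rho(w)-\rho(v)\quad\text{in }L^1(\mu).\tag{4}$$
In particular, $\rho(w)\ge\rho(v)$ on almost every edge. Choose $\beta>0$ such that the edges with $0<\rho(w)-\rho(v)<\beta$ have measure at most $\delta/3$, and discard them. The *level* of $v$ is $\lfloor\rho(v)/\beta\rfloor$. Almost every remaining edge either raises the level or is *flat*, meaning that $\rho(v)=\rho(w)$.

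Choose an integer $K$ with $5(1+1/\beta)/K\le\delta/3$, and put $p=K!$.

*Step 2: markers.* A *break* of $B\subseteq\mathbb Z$ is an $n\in B$ with $n-p\notin B$. We use a form of Krieger's marker lemma [Kri82]: there are a radius $R$ and a translation-equivariant rule that assigns a set of *markers* to each $B$ such that

- whether $n$ is a marker depends only on $B\cap[n-R,n+R]$;
- distinct markers are more than $K$ apart;
- every break is within distance $K$ of a marker.

To see this, give $n$ the color $(B-n)\cap[-p,p]$. Suppose that a break $n$ has the same color as $n+j$, where $1\le j\le K$. Then $n-p,n-p+j,\dots,n$ are all in $B$ or all outside $B$, because $j$ divides $p$. This is impossible for a break. So breaks of the same color are more than $K$ apart. Now go through the finitely many colors in a fixed order, and mark all breaks of the current color that have no earlier marker within distance $K$.

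*Step 3: cut-off points.* Let $\tau_n(B)$ be the least marker of $B$ in $[n-K,n+K]$, or $n$ if there is none. Say that $n>R+K$ *suits* a flat edge $e=(v,g,w)$ if

- $Y_e$ avoids $[n-R-K,n+R+K]$, and
- none of $n-K-1$, $n-K$, $n+K$, $n+K+1$ is a marker of $A(v)$.

In this case the markers of $A(w)$ in $[n-K,n+K]$ are exactly the markers of $A(v)$ in that interval, translated by $g$. If there are any, then $\tau_n(A(w))=\tau_n(A(v))+g$. If there are none, then both values equal $n$, and $n$ is not a break of $A(v)$.

Draw $n$ from $\pi_j$. By (4), the expected measure of flat edges that violate the first condition tends to $0$ as $j\to\infty$. Each edge violates the second with probability at most $4(1/K+1/j)$. So there are arbitrarily large $n$ that suit all flat edges outside a set of measure at most $5/K$.

Choose such a number $n_i$ for each level $i$, with $n_0\ge m+p+K$ and $n_{i+1}>n_i+2K$. For $v$ of level $i$, put $\tau(v)=\tau_{n_i}(A(v))$. Discard the flat edges that are not suited by the number of their level. They have measure at most $\delta/3$. Every remaining edge satisfies
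$$\tau(w)\ge\tau(v)+g,\quad\text{or}\quad\tau(w)=\tau(v)\text{ and }\tau(v)\text{ is not a break of }A(v).\tag{5}$$

*Step 4: the approximation.* Define $I(v)$ recursively by
$$n\in I(v)\iff n\in A(v)\ \text{ and }\ \bigl(n\le\tau(v)\text{ or }n-p\in I(v)\bigr).$$
Then $A(v)\cap[0,m]\subseteq I(v)\subseteq A(v)$. Beyond $\tau(v)$, the set $I(v)$ contains either all of a residue class modulo $p$ or a finite initial part of it. So $I(v)$ is ultimately periodic.

Let $(v,g,w)$ satisfy (5). We show by induction on $n\in I(v)$ that $n+g\in I(w)$ if $n+g\ge0$. We know that $n+g\in A(w)$, so we are done if $n+g\le\tau(w)$. Let $n+g>\tau(w)$, which implies $n+g-p\ge0$. It suffices to show that $n-p\in I(v)$, since induction then gives $n+g-p\in I(w)$.

If $n>\tau(v)$, this holds by definition. If $n\le\tau(v)$, then the first alternative in (5) fails. Hence $\tau(w)=\tau(v)$, which forces $g=1$ and $n=\tau(v)$. Since $n$ is not a break, $n-p\in A(v)$, and thus $n-p\in I(v)$.

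Finally, there are only countably many ultimately periodic sets. Replacing $I(v)$ by $A(v)\cap[0,m]$ on a suitable set of $\nu$-measure at most $\delta/3$ leaves finitely many values. ∎

### Proof of Lemma 4.3

Index the family by natural numbers. For every $v\notin U$, there are $i$ and $n$ with $n\in A_i(v)\setminus\operatorname{per}_p(A_i(v))$. Choose $m$ such that one can take $i,n\le m$ for all $v\notin U$ outside a set of $\nu$-measure at most $\delta/3$. Discard the edges that touch this set.

Apply Lemma 4.2 with this $m$ to each $A_i$ with $i\le m$. We obtain approximations $I_i$ whose errors sum to at most $\delta/3$. Discard the edges that some $I_i$ does not respect.

The finitely many values of the $I_i$ have a common eventual period $p'$. Let $T_i(v)=\operatorname{per}_{p'}(I_i(v))$, so $I_i(v)\setminus T_i(v)$ is finite, and let $T(v)=(T_i(v))_{i\le m}$. Let $\ell(v)$ be the total number of residue classes modulo $p'$ in the sets $T_i(v)$. On a remaining edge $(v,g,w)$, we have $T_i(v)+g\subseteq T_i(w)$ for all $i\le m$. So either $\ell(w)>\ell(v)$, or $\ell(w)=\ell(v)$ and $T(w)=T(v)+g$. Call edges of the second kind *tight*.

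We define $h_0(v)$ according to the orbit of $T(v)$ under translation. The endpoints of a tight edge have the same orbit.

*Case 1: the size of the orbit divides $p$.* Let $h_0(v)$ be the largest element of $\bigcup_{i\le m}(I_i(v)\setminus T_i(v))$, or $0$ if this set is empty. Each $T_i(v)$ is $p$-periodic, and hence contained in $\operatorname{per}_p(A_i(v))$. By the choice of $m$, the union is therefore non-empty if $v\notin U$ is the source of a remaining edge. Suppose that this edge is tight and $h_0(v)\in I_i(v)\setminus T_i(v)$. Then $h_0(v)+g$ is negative or lies in $I_i(w)\setminus T_i(w)$. Either way, $h_0(w)\ge h_0(v)+g$.

*Case 2: the size $o$ of the orbit does not divide $p=K!$.* Then $o>K$. Among the tight edges that start in this orbit, some tuple is the source tuple of at most a $1/o$ fraction, by measure. Number the orbit $0,\dots,o-1$ along translation by $1$ so that this tuple comes last, and let $h_0(v)$ be the number of $T(v)$. Then $h_0(w)\ge h_0(v)+g$ on all tight edges except those with $h_0(v)=o-1$ and $g=1$. Over all orbits, the exceptions have measure at most $\mu_0/K\le\delta/3$.

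The map $h_0$ is bounded. Put $h=h_0+(1+\max h_0)\,\ell$. This preserves the inequalities on tight edges, and $h$ increases by at least $1$ on every other remaining edge. ∎

## B Proofs for Section 5

Norms and inner products on finite sets are taken with respect to the uniform distribution.

### Proof of Lemma 5.2

We first prune the graph, as is usual for faulty expanders [Upf94]. Let $P=\frac1\Delta\sum_iP_i$. Applying the expansion condition to functions $f\otimes1$ shows that $P$ has norm at most $\eta$ on functions of mean zero. So $\|P1_Z\|^2\le z^2+\eta^2z$ for a set $Z$ of density $z$.

Let $Z_0$ consist of the deleted vertices and the vertices for which more than $1/20$ of the outgoing edges are among the deleted edges. Its density is at most $21\alpha$. Put $Z_{j+1}=Z_0\cup\{v\mid P1_{Z_j}(v)>1/20\}$. These sets increase, and by Markov's inequality their densities satisfy
$$z_{j+1}\le21\alpha+400(z_j^2+\eta^2z_j).$$
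By induction, $z_j\le10^{-3}$ for all $j$. Let $Z$ be the union of the $Z_j$. Call an edge *usable* if it was not deleted and both its endpoints lie outside $Z$. At every vertex outside $Z$, at least $9/10$ of the outgoing edges are usable.

Fix $v\notin Z$. Let $W$ be the set of pairs of endpoints of two usable paths from $v$ with the same label, and let $w>0$ be its density. From a pair in $W$, choose a random label and then, independently for the two vertices, a random outgoing edge with that label. Both edges are usable with probability at least $4/5$, and then the new pair is in $W$. Therefore
$$\tfrac45w\le\Bigl\langle1_W,\tfrac1\Delta\sum_i(P_i\otimes P_i)1_W\Bigr\rangle\le w^2+\eta w.$$
So $w\ge0.79$. The pairs with bits $(1,0)$ have density $1/4$, and thus one of them is in $W$. ∎

### Proof of Lemma 5.3

Let $\xi\in\{0,1\}^G$ have independent uniform bits, and put $\xi^g(h)=\xi(gh)$. Write $\Omega=\Omega_k$. The vertices are the patterns $v\in\{0,1\}^\Omega$, with $\omega_v=v$. Put
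$$P_i(v,w)=\Pr\bigl[\,\xi^{g_i}|_\Omega=w\ \big|\ \xi|_\Omega=v\,\bigr].$$
These matrices are rational. They are doubly stochastic because $\xi^{g_i}$ has the same distribution as $\xi$. Choose $d$ such that all $dP_i(v,w)$ are integers, and take that many $i$-edges from $v$ to $w$. This is a $k$-consistent $(\Delta,d)$-graph.

Expansion comes from the well-known spectral gap of Bernoulli shifts (see [KT08]). Let $\xi'$ be an independent copy of $\xi$, and let $T_gf(\xi,\xi')=f(\xi^g,\xi'^g)$. The square-integrable functions of mean zero have an orthonormal basis of parity functions $\chi_X$, indexed by the non-empty finite sets $X\subseteq G\times\{1,2\}$, and $T_g\chi_X=\chi_{gX}$.

Each such $X$ has a finite stabilizer $H$. Its orbit spans a copy of $\ell^2(G/H)$, which embeds equivariantly and isometrically into $\ell^2(G)$. So $\frac1\Delta\sum_iT_{g_i}$ has norm at most $\eta$ on functions of mean zero. Finally, $(P_i\otimes P_i)f$ is the conditional expectation of $T_{g_i}f$ given $(\xi|_\Omega,\xi'|_\Omega)$, and conditional expectation does not increase norms. ∎

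### Proof of Lemma 5.4

Let $G$ be the free group of rank two, and let $g_1,\dots,g_\Delta$ be as in Section 5. Let $B_0^+$ be the graph from Lemma 5.3, with $d$ chosen such that every $dP_i(v,w)$ is a multiple of $m=10^5$.

Since $G$ is residually finite, it has a finite quotient $\bar G$ into which $\Omega_k$ maps injectively. Let $B_0^-$ have the vertices $\xi\in\{0,1\}^{\bar G}$, with bit $\xi(1)$ and with $d$ parallel $i$-edges from $\xi$ to $\xi^{g_i}$. Restricting $\xi$ to the image of $\Omega_k$ shows that $B_0^-$ is a $k$-consistent $(\Delta,d)$-graph. It has no fork, because the start and label of a path determine its end.

A *random $N$-lift* of a graph replaces each vertex by a fiber of $N$ copies and each edge by an independent uniformly random perfect matching between the two fibers. For $n$ a large power of two, let $B^+$ and $B^-$ be random lifts of $B_0^+$ and $B_0^-$ with $n$ vertices each. Both are $k$-consistent $(\Delta,d)$-graphs. Moreover, $B^-$ has no fork, since a fork would project to $B_0^-$.

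*Local structure.* The expected number of cycles of length at most $2k+1$ in a random lift of a fixed graph is bounded. So with probability tending to one, all but $o(n)$ radius-$k$ balls in both graphs are trees. The shape of such a tree depends only on $\Delta$, $d$, and $k$. By (3), its bits are determined by $\omega_v$ for its root $v$, and $\omega_v$ is uniformly distributed in both graphs. This proves Point 2.

*Expansion.* By [BC19, Theorem 3] and [AO76], the average of $m$ independent uniformly random $N\times N$ permutation matrices, restricted to vectors with sum zero, has a norm that converges in probability to $2\sqrt{m-1}/m<\eta$. Group the parallel edges of each label in $B_0^+$ into bundles of $m$. With probability tending to one, the average over every bundle has norm at most $\eta$ on such vectors.

Split the functions on $B^+$ into the space $\mathcal O$ of functions that are constant on fibers and its orthogonal complement $\mathcal O^\perp$. The step matrices $\tilde P_i$ of $B^+$ preserve both spaces, and they act on $\mathcal O$ as the matrices $P_i$ of $B_0^+$. Let $f\in\mathcal O^\perp$, with restrictions $f_w$ to the fibers. By convexity,
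$$\|(\tilde P_if)_v\|^2\le\eta^2\sum_wP_i(v,w)\,\|f_w\|^2.$$
Since $P_i$ is doubly stochastic, $\tilde P_i$ has norm at most $\eta$ on $\mathcal O^\perp$. Hence $\frac1\Delta\sum_i\tilde P_i\otimes\tilde P_i$ has norm at most $\eta$ on each of the three invariant tensor summands that involve $\mathcal O^\perp$. The same bound holds on the functions of mean zero in $\mathcal O\otimes\mathcal O$, because $B_0^+$ is expanding. So $B^+$ is expanding with probability tending to one, and for large $n$ we can fix lifts with all the required properties. ∎
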